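# Facility Location with Individual Exchanges: A Tight Ratio of 7/4 in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2016) studied facility location without payments when agents privately like or dislike the facility and trade houses by top trading cycles after it is built. He gave a truthful randomized 2-approximation of the social welfare on a segment. We study how far this ratio can be improved.

When the facility may be built anywhere in a compact metric space, the optimal worst-case ratio is exactly 7/4. A universally truthful mechanism achieves it in every such space. Over finite metric spaces, no mechanism does better, even if it is only truthful in expectation. For mechanisms that are truthful in expectation, we also prove lower bounds of 17/15 on the segment and 3/2 over stars. Finally, if the facility must be on the segment but houses may lie within distance ε of it, the optimal ratio is exactly 2 for every ε > 0.

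## 1 Introduction

A planner must locate a facility. She knows where the agents live, but not whether each of them likes the facility (type $L$) or dislikes it (type $H$). If nobody can move, maximizing welfare is truthful in any metric space. The utilities of the two types sum to a constant, so an agent's true report can only shift the optimum in her favor.

Zhang [2016] observed that this fails when agents can exchange houses afterwards. In his *individual exchanges* model, the planner chooses only the location, and the agents then run the top trading cycle (TTC) algorithm. He showed that the optimal location can be manipulated on a segment, and that a random endpoint is a 2-approximation.

**An example.** On $[0,1]$, let an $L$ agent live at $0$, another at $1/2$, and an $H$ agent at $1$. The first agent is happier with the facility at $1$ than at $1/2$, because she can then trade into the house at $1$. Her preference over locations is determined by somebody else's house. Our lower bounds put many agents in this position, one after another. A vanishing fraction of the houses then controls the incentives of all of them.

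### 1.1 Our approaches and results

The following table gives our bounds for randomized mechanisms. The lower bounds hold for truthfulness in expectation, with the number of agents unbounded. The upper bounds are achieved by universally truthful mechanisms.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Compact metric spaces, facility anywhere | **7/4** | **7/4** |
| Stars, facility anywhere | 3/2 | 7/4 |
| Segment (Zhang's setting) | 17/15 | 7/4 |
| Facility on a segment, houses within any fixed $\varepsilon>0$ of it | **2** | **2** |

Thus Zhang's ratio can be improved on the segment, and in every compact metric space where the facility is unrestricted. It cannot be improved once the houses are set back from the segment, however slightly. We do not determine the exact ratio on the segment or on stars.

The lower bounds use a sequence of profiles in which agents switch from $H$ to $L$ one at a time. The order is chosen so that the switching agent always ends at essentially the same distance $\Phi(y)$ from a facility at $y$. Truthfulness then makes the expectation of $\Phi$ monotone along the sequence, while good welfare requires it to move the other way. The mechanism mixes a random dictatorship with lotteries that ignore the reports.

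### 1.2 Related Work

The closest work is Zhang [2016], from which we take the model, the notion of truthfulness and the benchmark. We know of no published lower bound on the approximation ratio in this model, and no published improvement of his ratio.

Approximate mechanism design without payments was initiated by Procaccia and Tennenholtz [2009], and TTC appears in Shapley and Scarf [1974]. Feigenbaum and Sethuraman [2014] and Zou and Li [2015] study like and dislike preferences without exchanges. Anastasiadis and Deligkas [2020] show, in a model without exchanges, that random endpoints are optimal among mechanisms that use no communication. Our lower bounds allow arbitrary use of the reports. Gruszecki and Anshelevich [2026] consider public locations and private types in general metrics, with different types and no exchanges. Babaioff et al. [2021] study aftermarkets for auctions with payments.

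We use two standard ideas: random dictatorship [Gibbard, 1977], and chaining the incentive constraints of single agents (see, for example, Lu et al. [2010]).

## 2 Individual Exchanges in Metric Spaces

### 2.1 Model

Let $(X,d)$ be a compact metric space, scaled to diameter $1$. Agent $i\in\{1,\dots,n\}$ owns a house at a public point $x_i\in X$ and has a private type $t_i\in\{L,H\}$. A mechanism $\mathcal M$ maps the reported types to a random location $y$. Any $y\in X$ is allowed, except in Section 3.3.

The agents then run TTC with their true types. In each round, every remaining agent points to a best remaining house, and one cycle trades and leaves. Our results hold for every tie-breaking rule. An agent who ends at distance $r$ from $y$ has utility $1-r$ if she is of type $L$, and $r$ if she is of type $H$.

A mechanism is *truthful in expectation* if no agent can raise her expected final utility by misreporting while the others report truthfully. It is *universally truthful* if it is a distribution over deterministic truthful mechanisms.

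Welfare is the average final utility. $\mathrm{OPT}$ is the maximum welfare over all locations and all reassignments of the houses. The approximation ratio is the supremum of $\mathrm{OPT}$ divided by the expected welfare.

**Lemma 1.** *Fix $y$, and measure all distances from $y$. Under TTC:*

*(a) No agent is made worse off.*

*(b) No $L$ agent ends strictly farther away than an $H$ agent.*

*(c) An $L$ agent ends at her own initial distance or at the initial distance of some $H$ agent.*

*(d) Let $i$ be an $L$ agent initially farther than $\varphi$. Suppose that the $H$ agents initially within $\varphi$ outnumber the other $L$ agents initially at least as far as $i$. Then $i$ ends within $\varphi$.*

*Statements (c) and (d) also hold with $L$ and $H$, and near and far, interchanged.*

*Proof.* An agent's own house is available until she leaves, which gives (a). Of two agents, one who leaves no later than the other could have pointed to the other's final house, which gives (b).

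In a round where all remaining houses are equally distant, nobody's distance changes. In any other round, each member of the cycle owns a nearest or a farthest remaining house. The $L$ members receive the nearest houses of the cycle. Hence the cycle has as many $H$ owners of nearest houses as $L$ owners of farthest houses. This gives (c).

For (d), suppose that $i$ ends farther than $\varphi$. Then all houses within $\varphi$ leave before she does, each as a nearest house. Each $H$ owner of such a house is therefore matched with a distinct $L$ agent other than $i$ who is at least as far as $i$. This contradicts the hypothesis. ∎

### 2.2 Welfare after exchanges

Let $\alpha$ be the fraction of $L$ agents, and put $\theta=1-\alpha$ and $\sigma=1-2\alpha$. Let $q_y:[0,1]\to[0,1]$ be the nondecreasing step function that lists the $n$ distances from $y$ to the houses. Let $m(y)=\int_0^1q_y$ be their mean.

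By Lemma 1(b), the $L$ agents end in the nearest houses, which is the best assignment for $y$. The welfare is therefore $W_\alpha(y)=1-\lambda_\alpha(y)$, where

$$\lambda_\alpha(y)=A+B,\qquad A=\int_0^\alpha q_y,\qquad B=\int_\alpha^1(1-q_y).$$

Thus $\mathrm{OPT}=\max_yW_\alpha(y)$, and

$$m(y)=A+\theta-B.\tag{1}$$

These formulas make sense for every real $\alpha\in[0,1]$. The function $\alpha\mapsto W_\alpha(y)$ is concave and 1-Lipschitz, with $W_0=m$ and $W_1=1-m$. Put

$$\ell_\alpha(\mu)=\alpha(1-\mu)+\theta\mu=\tfrac12+\sigma(\mu-\tfrac12),$$

and define the *surplus*

$$\Delta_\alpha(y)=W_\alpha(y)-\ell_\alpha(m(y))=2\alpha\theta-2\theta A-2\alpha B.\tag{2}$$

The surplus is concave in $\alpha$ and vanishes at $0$ and $1$. So it is nonnegative, and for $0<\beta<1$,

$$\Delta_\alpha(y)\ \ge\ \min\Big\{\frac{\alpha}{\beta},\frac{1-\alpha}{1-\beta}\Big\}\,\Delta_\beta(y).\tag{3}$$

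We extend $m$, $W_\alpha$ and $\Delta_\alpha$ to lotteries by taking expectations. Let $\mu_-$ and $\mu_+$ be the minimum and maximum of $m$ over the allowed locations, attained at $c$ and $o$ respectively.

## 3 Lower Bounds

Each construction has *movers* $1,\dots,N$ and some agents of fixed type. In profile $t^j$, movers $1,\dots,j$ have type $L$ and the other movers have type $H$. We write $\mathbb E_j$ for expectation over $y\sim\mathcal M(t^j)$.

**Lemma 2.** *Let $\mathcal M$ be truthful in expectation and let $\Phi$ be a function of the location. Suppose that, for every $j$ and $y$, the final distance of mover $j$ under true profile $t^j$ is within $\zeta$ of $\Phi(y)$. Then*

$$\mathbb E_N\Phi\le\mathbb E_0\Phi+2N\zeta .$$

*The same conclusion holds if the hypothesis holds under $t^{j-1}$ instead of $t^j$.*

*Proof.* Under $t^j$, mover $j$ wants a small distance and can obtain $\mathcal M(t^{j-1})$ by lying. Under $t^{j-1}$, she wants a large distance and can obtain $\mathcal M(t^j)$ by lying. In either case $\mathbb E_j\Phi\le\mathbb E_{j-1}\Phi+2\zeta$. Sum over $j$. ∎

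### 3.1 General metric spaces

**Theorem 1.** *For every $r<7/4$ there are a finite metric space and a location profile on which no mechanism that is truthful in expectation has ratio at most $r$.*

*Proof.* Let $K\ge16$, $\epsilon=1/K$ and $N=K^2$. Choose $0<w_1<\dots<w_N<\epsilon$, and split the movers into $K$ groups of size $K$. The points are $c$, $o$, $z_1,\dots,z_K$ and $v_1,\dots,v_N$. The distances between distinct points are

$$d(c,v_j)=\tfrac14+w_j,\qquad d(c,z_g)=\tfrac34,\qquad d(c,o)=1,$$

$$d(v_i,v_j)=\tfrac12+w_i+w_j,\qquad d(v_j,o)=1-4\epsilon+w_j,$$

$$d(z_g,z_h)=1-\epsilon,\qquad d(z_g,o)=1-3\epsilon,$$

$$d(v_j,z_g)=\begin{cases}1-\epsilon&\text{if $j$ is in group $g$,}\\ \tfrac12+w_j&\text{otherwise.}\end{cases}$$

All these distances except $d(c,v_j)$ lie in $[1/2,1]$. So only triangles containing $c$ and some $v_j$ need checking. For these we have $d(v_i,v_j)=d(c,v_i)+d(c,v_j)$, and $|d(c,p)-d(v_j,p)|\le1/4$ for $p\in\{o,z_1,\dots,z_K\}$. Hence $d$ is a metric of diameter $1$.

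Mover $j$ lives at $v_j$. Two fixed $L$ agents live at $o$, and two at each $z_g$. Put $\psi(c)=1/4$, $\psi(o)=1$, and $\psi=1/2$ elsewhere. Then $m(y)=\psi(y)+O(1/K)$. The largest distance from $y$ to a house is

$$\Phi(y)=1-4\epsilon\big(\psi(y)-\tfrac14\big),$$

and at least two fixed $L$ agents live at exactly this distance.

We claim that under $t^{j-1}$, mover $j$ ends at distance $\Phi(y)$. If she starts at that distance, this follows from Lemma 1(a). Otherwise, recall that the $H$ agents are $j,\dots,N$ and that $w_j$ is the smallest of their weights. So the only other $H$ agent who can be as close to $y$ as she is, or closer, is one living at $y$ itself. There is at most one such agent, and the interchanged form of Lemma 1(d) proves the claim.

Lemma 2 with $\zeta=0$ now gives $\mathbb E_N\psi\ge\mathbb E_0\psi$. We have $\alpha=O(1/K)$ at $t^0$ and $\alpha=1$ at $t^N$. The mechanism's welfares at these two profiles therefore sum to

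$$\mathbb E_0\psi+1-\mathbb E_N\psi+O(1/K)\le1+O(1/K).$$

The optimal welfares sum to at least $1+3/4-O(1/K)$, using $o$ and $c$. Let $K\to\infty$. ∎

### 3.2 The segment and stars

**Theorem 2.** *Every mechanism that is truthful in expectation has ratio at least $17/15$ on the segment. On the continuous star with $K$ legs of equal length, its ratio is at least $3/2-O(1/K)$.*

*Proof.* **The segment.** Place $N=3K$ movers at points $0<w_N<\dots<w_1\le\zeta=K^{-2}$. Add $2K$ fixed $L$ agents at $1/2$, $3K$ fixed $L$ agents at $1$, and one fixed $H$ agent at $1$. Let $\Phi(y)=\min\{y,1-y\}$, and consider mover $j$ under $t^j$.

- By Lemma 1(c), she ends at distance at least $\Phi(y)-\zeta$.
- If $y\le1/2+\zeta$, she starts, and hence ends, within $\Phi(y)+2\zeta$.
- If $y>1/2+\zeta$, she is the unique farthest $L$ agent. By Lemma 1(d) she ends within $1-y=\Phi(y)$.

Lemma 2 gives $\mathbb E_N\Phi\le\mathbb E_0\Phi+O(1/K)$.

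Up to $O(1/K)$, the houses have masses $3/8,\,1/4,\,3/8$ at $0,\,1/2,\,1$. To the same accuracy, the welfare of $y$ is $7/8-\Phi(y)/2$ at $t^0$ and $1/2+\Phi(y)/4$ at $t^N$. Weight these two profiles by $1$ and $2$. The mechanism obtains at most $15/8+O(1/K)$. The optima give $7/8+2\cdot5/8=17/8$, up to $O(1/K)$. Let $K\to\infty$.

**Stars.** Each leg has length $1/2$. Put one fixed $H$ agent at each leaf and $K$ movers on each leg, so that $N=K^2$. Mover $j$ is at distance $w_j$ from her leaf, where $0<w_N<\dots<w_1\le\zeta=K^{-3}$. Let $\Phi(y)$ be the distance from $y$ to the nearest leaf.

Every house is at distance at least $\Phi(y)-\zeta$ from $y$. If $y$ is on the leg of mover $j$, she starts within $\Phi(y)+\zeta$. Otherwise she is the unique farthest $L$ agent under $t^j$, and she ends within $\Phi(y)$ by Lemma 1(d). Hence $\mathbb E_N\Phi\le\mathbb E_0\Phi+O(1/K)$.

Since $m(y)=1-\Phi(y)+O(1/K)$, the mechanism's welfares at $t^0$ and $t^N$ sum to at most $1+O(1/K)$. The optima sum to at least $1+1/2-O(1/K)$, using a leaf and the center. ∎

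### 3.3 Houses near a segment

Let $Y=[0,1]\times\{0\}$. Let $X_\varepsilon$ consist of the points of the Euclidean plane that are within $\varepsilon$ of $Y$ and lie in the closed disc with diameter $Y$. The disc only serves to keep the diameter equal to $1$. Houses lie in $X_\varepsilon$, while both the mechanism and the optimum must use a location in $Y$. The case $\varepsilon=0$ is Zhang's model.

**Theorem 3.** *In this setting, for every $\varepsilon>0$, no mechanism that is truthful in expectation has ratio below $2$. A lottery that ignores the reports has ratio $2$.*

*Proof.* Let $K\ge\max\{10,3/\varepsilon\}$. Put a fixed $H$ agent at $(p,(1-p)/K)$ for each $p\in\{1/K^2,2/K^2,\dots,1\}$. Put $N=K^3$ movers at the points $(1/K,h_j)$, where $2/K<h_1<\dots<h_N<3/K$. All these points lie in $X_\varepsilon$.

Let $\Phi(y)$ be the distance from $(y,0)$ to the nearest fixed agent. It is at least the distance to the line through the fixed agents, and at most the distance to the first one with $p\ge y$. Hence

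$$\big|\Phi(y)-(1-y)/K\big|\le1/K^2 .$$

In particular, $\Phi(y)<2/K$, so $\Phi(y)$ is the distance to the nearest house.

Under $t^j$, mover $j$ is the unique farthest $L$ agent from every location in $Y$. By Lemma 1(d) she ends at distance exactly $\Phi(y)$. Lemma 2 gives $\mathbb E_N\,y\ge\mathbb E_0\,y-2/K$.

Up to $O(1/K)$, the welfare of $y$ is $y$ at $t^0$ and $1-y$ at $t^N$. So the mechanism's two welfares sum to at most $1+O(1/K)$, while the optima sum to $2-O(1/K)$. Let $K\to\infty$.

For the upper bound, note that $\mu_+\ge1/2$, since the distances from a house to the two endpoints sum to at least $1$. If $\mu_-\le1/2$, mix $c$ and $o$ so that the mean distance is $1/2$. By (2), the welfare is at least $1/2$.

If $\mu_->1/2$, choose $c$, whose welfare is at least $\ell_\alpha(\mu_-)$. For $\alpha\le1/2$ this is at least $1/2$. For $\alpha>1/2$ it is at least $(1-\mu_-+\theta)/2$, and $\mathrm{OPT}\le1-\mu_-+\theta$ by (1). ∎

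## 4 A 7/4-approximation Mechanism

**Theorem 4.** *In every compact metric space, with the facility allowed anywhere, there is a universally truthful mechanism with approximation ratio at most $7/4$.*

### 4.1 The mechanism

We say that a mechanism has *tilt* $\eta$ if, at every type profile, its expected welfare $W$ satisfies

$$7W\ge4\,\mathrm{OPT}+\eta\,\sigma .$$

The number $\eta$ may depend on the houses but not on the types. Tilts average when mechanisms are mixed. So it suffices to find one mechanism with nonpositive tilt and one with nonnegative tilt.

For a set $S$ of agents, write $\langle h\rangle_S=\frac1n\sum_{i\in S}h_i$. We omit the subscript when $S$ contains everyone. Let $f_i$ be a point of $X$ farthest from $x_i$, and put

$$e_i=d(x_i,f_i),\qquad\rho_i=m(x_i),\qquad\rho=\tfrac1n\textstyle\sum_i\rho_i,\qquad g_i=\max\{e_i-2\rho_i,0\}.$$

The triangle inequality gives $m(f_i)\ge e_i-\rho_i$. So there is $\pi_i\in[0,1]$ with $\pi_i(m(f_i)-\rho_i)=g_i$.

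**Mechanism $\mathcal D$.** *Choose an agent $i$ uniformly at random. With probability $\pi_i$ she is a dictator: the facility is built at $x_i$ if she reports $L$, and at $f_i$ if she reports $H$. With the remaining probability it is built at $x_i$.*

Let $\mathcal R$ be the lottery that builds at a uniformly random house, so that $m(\mathcal R)=\rho$. We need one more lottery.

**Lemma 3.** *For every nonempty compact $Y\subseteq X$ there is a lottery $\mathcal Q_Y$ on $Y$ such that, for all $y\in Y$ and all $\alpha=k/n\le1/2$,*

$$2\Delta_\alpha(\mathcal Q_Y)\ge2\alpha\theta-3\lambda_\alpha(y).$$

*Proof.* For each $a=k/n\in(0,1/2]$, let $y_a$ maximize $\Delta_a$ over $Y$. Draw a number $x$ with density $3/(2x)$ on $[1/3,1/2]$ and density $1/(2x)$ on $[1/2,1]$. The total mass is $\frac12\ln\frac{27}4<1$. Output $y_a$ for the largest $a$ with $\Delta_a(y_a)\ge2xa$. If there is no such $a$, or with the unused probability, output a fixed point of $Y$.

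The claim is trivial for $\alpha=0$. Otherwise put $l=\lambda_\alpha(y)/\alpha$. We may assume $l\le2/3$, since otherwise the right-hand side is negative. By (2) and $\alpha\le\theta$, the number $\xi=\Delta_\alpha(y)/(2\alpha)$ satisfies $\theta(1-l)\le\xi\le1$.

Whenever $x\le\xi$, the selected $a$ is at least $\alpha$. By (3), the output then has surplus at least $2x\alpha$ at $\alpha$. Integrating over $x$ gives

$$2\Delta_\alpha(\mathcal Q_Y)\ge\alpha\min\{6\xi-2,\ 2\xi\}.$$

Finally, $2\xi\ge2\theta-3l$, and $6\xi-2-(2\theta-3l)\ge(2\theta-1)(2-3l)\ge0$. ∎

We write mixtures with weights that sum to $7$. For example, $5c+2z$ builds at $c$ with probability $5/7$ and at $z$ with probability $2/7$. The next two lemmas are proved in Section 4.3.

**Lemma 4.** *If $\mu_-\le1/4$, then $\mathcal D+2\mathcal Q_X+4c$ has a nonpositive tilt. If $\mu_+\ge3/4$, then $\mathcal D+2\mathcal R+2\mathcal Q_Y+2o$ has a nonnegative tilt, where $Y=\{y:2m(y)+\rho\ge3/2\}$.*

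**Lemma 5.** *If $\mu_-\ge1/4$, some lottery that ignores the reports has a nonpositive tilt. If $\mu_+\le3/4$, some such lottery has a nonnegative tilt.*

**Mechanism $\mathcal M^*$.** *From Lemmas 4 and 5, take one mechanism with nonpositive tilt and one with nonnegative tilt. Mix them so that the tilt is zero.*

The ratio of $\mathcal M^*$ is at most $7/4$ by the definition of tilt.

### 4.2 Universal truthfulness

$\mathcal M^*$ is a distribution, depending only on the houses, over constant rules and dictatorships. A truthful $L$ dictator starts and ends at distance $0$. A truthful $H$ dictator ends at distance at least $e_i$, by Lemma 1(a). If she lies, the facility is built at $x_i$, and every house is within $e_i$ of it. No other report affects the outcome. Hence $\mathcal M^*$ is universally truthful.

This argument does not depend on what the other agents report. It applies to any exchange procedure that makes nobody worse off.

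### 4.3 Approximation

Fix a type profile, let $T$ be its set of $L$ agents, and let $y$ be an optimal location. From now on, $A$, $B$ and $\lambda=A+B$ refer to this $y$ and this $\alpha$.

Put $E=\langle1-e\rangle$ and $\mu_{\mathcal D}=\rho+\langle g\rangle+E$. Thus $\mu_{\mathcal D}$ is the average of $\max\{1-e_i+\rho_i,\,1-\rho_i\}$. Since $\rho_i\le e_i$,

$$1-\rho\le\mu_{\mathcal D}\le1.\tag{4}$$

If $\mathcal D$ selects $i\in T$, it builds at $x_i$. If it selects $i\notin T$, the expected mean distance is $\rho_i+g_i$. Its welfare is therefore at least $\ell_\alpha(\mu_{\mathcal D})+\Gamma$, where

$$\Gamma=-\sigma\big(E+\langle g\rangle_T\big)+\langle\Delta_\alpha(x_i)\rangle_T .$$

For a mixture, let $M$ be the weighted sum of the mean distances of its components, and let $Z$ be the weighted sum of their surpluses. For $\mathcal D$ we use $\mu_{\mathcal D}$ and $\Gamma$ in these sums. Then $7W\ge7/2+\sigma(M-7/2)+Z$, which rearranges to

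$$7W-4\,\mathrm{OPT}\ \ge\ \sigma(M-4)+Z-(\alpha-4\lambda).\tag{5}$$

In particular, if $Z\ge\alpha-4\lambda$ at every profile, the mixture has tilt $M-4$.

#### Proof of Lemma 4

By (4), the first mixture has $M\le1+2+4\mu_-\le4$. For the second mixture, $Y$ is nonempty because it contains $o$, and

$$M\ge(1-\rho)+2\rho+(3/2-\rho)+3/2=4.$$

It remains to prove $Z\ge\alpha-4\lambda$ for both mixtures.

Let $S$ index the $\alpha n$ houses nearest to $y$, and let $\bar S$ be its complement. Put $d_i=d(y,x_i)$, so that $\langle d\rangle_S=A$ and $\langle d\rangle_{\bar S}=\theta-B$. For a point $p$, let $P(p)=\langle d(p,x_j)\rangle_S$ and $\bar P(p)=\langle d(p,x_j)\rangle_{\bar S}$.

With the facility at $p$, giving the houses in $S$ to the $L$ agents is one feasible assignment. Hence

$$\Delta_\alpha(p)\ge2\alpha\bar P(p)-2\theta P(p).\tag{6}$$

The triangle inequality gives

$$P(x_i)\le A+\alpha d_i,\qquad\bar P(x_i)\ge\theta-B-\theta d_i.\tag{7}$$

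Apply (6) and (7) to the houses in $S$, and use nonnegativity of the surplus for the other houses. This gives

$$2\Delta_\alpha(\mathcal R)\ge4\alpha^2\theta-12\alpha\theta A-4\alpha^2B.\tag{8}$$

**Case 1: $\alpha\le1/2$.** For $i\in\bar S$ we have $e_i\ge d_i$. For $i\in S$ we have $e_i\ge\bar P(x_i)/\theta\ge1-B/\theta-d_i$. Summing gives $E\le A+B/\theta$. Since $0\le\sigma\le\theta$ and $g_i\le1$, it follows that

$$\Gamma\ge-\lambda-\sigma\alpha .$$

It therefore suffices that the other components contribute at least $2\alpha\theta-3\lambda$ to $Z$. Lemma 3 provides this for the first mixture, and also for the second when $y\in Y$.

Suppose that $y\notin Y$. By (7), $\rho\ge2\langle\bar P(x_i)\rangle_S\ge2\alpha(\theta-B)-2\theta A$. Together with (1), this gives

$$3/2>2m(y)+\rho\ge2(1+\alpha)(\theta-B).$$

Hence $B>\frac{1-4\alpha^2}{4(1+\alpha)}\ge\sigma/4$. Now (8) and $4\alpha^2\le4\alpha\theta\le1$ give

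$$2\Delta_\alpha(\mathcal R)\ge4\alpha^2\theta-3\lambda+2B\ge4\alpha^2\theta+2\alpha\theta\sigma-3\lambda=2\alpha\theta-3\lambda .$$

**Case 2: $\alpha>1/2$.** Put $s=2\alpha-1=-\sigma$ and $\kappa=\alpha^2+\theta^2$. All terms of $\Gamma$ are now nonnegative, so $Z\ge0$. We may therefore assume $\lambda\le\alpha/4$.

Choose $J\subseteq T\cap S$ with $|J|=sn$. We have $1-e_i+g_i\ge1-2\rho_i$ and $\rho_i=P(x_i)+\bar P(x_i)$. So (6) and (7) give

$$\begin{aligned}s(1-e_i+g_i)+\Delta_\alpha(x_i)&\ge s-2\alpha P(x_i)+2\theta\bar P(x_i)\\&\ge\kappa-2\alpha A-2\theta B-2\kappa d_i .\end{aligned}$$

Summing over $J$ gives $\Gamma\ge s\kappa-2s\alpha A-2s\theta B-2\kappa A$. Subtracting this from $\alpha-4\lambda$, we see that it suffices for the other components to contribute

$$\Psi=\theta(1+2s\alpha)-2\theta(1+4\alpha)A-(4-2s\theta)B .$$

For the second mixture, (8) gives

$$2\Delta_\alpha(\mathcal R)-\Psi\ge s\theta(1-2A)+6\theta B\ge0 .$$

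For the first mixture we use the surplus of $c$. Sum the inequality $d_j-d_i\le d(c,x_i)+d(c,x_j)$ over $i\in S$ and $j\in\bar S$. With (2) and (6), this gives

$$\begin{aligned}\Delta_\alpha(y)&\le2\theta P(c)+2\alpha\bar P(c)\\&=s\big(2\alpha\bar P(c)-2\theta P(c)\big)+4\alpha\theta\mu_-\ \le\ s\Delta_\alpha(c)+4\alpha\theta\mu_- .\end{aligned}$$

Substituting $\mu_-\le1/4$ and $\mu_-\le m(y)=A+\theta-B$ in turn yields

$$s\Delta_\alpha(c)\ge F_1:=\alpha\theta-2\theta A-2\alpha B,$$

$$s\Delta_\alpha(c)\ge F_2:=2\alpha\theta s-2\theta(1+2\alpha)A-2\alpha sB .$$

Let $\omega=(1+2\theta)/\alpha$. Then $s(\omega+1)=(s/\alpha)(2+\theta)\le4$, so

$$4\Delta_\alpha(c)-\Psi\ \ge\ \omega F_1+F_2-\Psi=2\theta\Big(\theta-\frac A\alpha\,(1+2\theta-2\alpha^2)\Big).$$

This is nonnegative because $A/\alpha\le1/4$ and $1+2\theta-2\alpha^2\le4\theta$. ∎

#### Proof of Lemma 5

The proof uses only the functions $q_y$, and not the triangle inequality. Replacing $q_y(p)$ by $1-q_y(1-p)$ interchanges $\alpha$ with $\theta$ and $m$ with $1-m$, and reverses the sign of $\sigma$. So it suffices to prove the first statement. Assume $\mu_-\ge1/4$.

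**Case 1: $\mu_-\le8/17$.** Call $\alpha=k/n$ *critical* if $\min_y\lambda_\alpha(y)<\alpha/4$. At other values, $Z\ge\alpha-4\lambda$ holds trivially. Since $\lambda\ge m(y)-\theta\ge1/4-\theta$, we always have

$$\alpha-4\lambda\le\min\{\alpha,3\theta\}.$$

Neither $0$ nor $1$ is critical.

Let $a$ be the largest critical value at most $1/2$, and let $z$ be optimal at $a$. If there is no such value, put $z=c$. By (2),

$$\Delta_a(z)\ge2(1-a)\big(a-\lambda_a(z)\big)\ge3a/4.$$

By (3), $\frac43\Delta_\alpha(z)\ge\alpha$ for every critical $\alpha\le1/2$.

Let $b$ be the smallest critical value above $1/2$, if there is one, and let $z'$ be optimal at $b$. Then $m(z')\le1-3b/4$ by (1). Since $m(z')\ge1/4$,

$$\Delta_b(z')\ge1-b/4-\ell_b(1/4)=3(1-b)/4 .$$

By (3), $4\Delta_\alpha(z')\ge3\theta$ for $\alpha\ge b$. If $b\le3/4$, then also $4\Delta_\alpha(z')\ge\alpha$ for $\alpha\le b$.

Each lottery below therefore satisfies $Z\ge\alpha-4\lambda$ at every profile.

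| Situation | Lottery | Upper bound on $M$ |
|---|---|---|
| $b$ does not exist | $\frac43z+\frac{17}3c$ | $\frac43+\frac{17}3\mu_-$ |
| $b\le3/4$ | $4z'+3c$ | $\frac52+3\mu_-$ |
| $b>3/4$ | $4z'+\frac43z+\frac53c$ | $\frac74+\frac43+\frac53\mu_-$ |

Since $\mu_-\le8/17$, we have $M\le4$ in every row. The tilt is nonpositive by (5).

**Case 2: $\mu_->8/17$.** Let $z$ maximize $W_{1/2}$, and put $h=\Delta_{1/2}(z)=W_{1/2}(z)-1/2$. We use the lottery $5c+2z$.

Put $\tau=\min\{\alpha,\theta\}$. Since $W_\alpha(y)$ is 1-Lipschitz in $\alpha$, we have $h\ge\tau-\lambda$. By (3), $Z\ge4\tau h$. Hence

$$Z-(\alpha-4\lambda)+\sigma/8\ \ge\ 4\tau^2+4(1-\tau)\lambda-\tfrac54\alpha+\tfrac18 .$$

For $\alpha\le1/2$, the right-hand side is at least $4\alpha^2-\frac54\alpha+\frac18$. For $\alpha>1/2$, the bound $\lambda\ge\mu_--\theta\ge\alpha-9/17$ shows that it is at least $8\alpha^2-11.4\alpha+\frac{33}8$. Both quadratics have negative discriminant, so both are positive.

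By (5), the lottery has tilt $M-33/8$. If $M\le33/8$, we are done. Otherwise $7W\ge4\,\mathrm{OPT}$ for all $\alpha\le1/2$. We show that the same inequality holds for $\alpha>1/2$, so that the lottery has tilt $0$.

For $\alpha=1$, the location $c$ is optimal and the inequality is immediate. For $1/2<\alpha<1$, put

$$s=2\alpha-1,\qquad\delta=1-A/\alpha-B/\theta\in[0,1],\qquad\ell=\ell_\alpha(m(y)).$$

Then $\mathrm{OPT}=\ell+2\alpha\theta\delta$ by (2). We have three further bounds.

- Since $m(c)\le m(y)$, we have $W_\alpha(c)\ge\ell$.
- By (1), $\ell=\theta+s(1-m(y))\ge\theta+s\alpha\delta$.
- By the Lipschitz property and (3), $W_\alpha(z)\ge\theta+h\ge\theta+\Delta_{1/2}(y)\ge\theta+\theta\delta$.

Together they give

$$7W-4\,\mathrm{OPT}\ \ge\ 3\theta+\delta\,(s\alpha+2\theta-8\alpha\theta).$$

The right-hand side is affine in $\delta$. It equals $3\theta\ge0$ at $\delta=0$, and $10\alpha^2-14\alpha+5>0$ at $\delta=1$. ∎

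This completes the proof of Theorem 4.

## 5 Conclusion

When the facility is unrestricted, individual exchanges raise the best truthful ratio over compact metric spaces from $1$ to exactly $7/4$. In this worst case, arbitrary mechanisms that are truthful in expectation do no better than mixtures of constant rules and dictatorships. When the facility is confined to a segment and the houses may lie slightly off it, the reports do not improve the worst-case ratio at all, and Zhang's bound of $2$ is optimal. We leave open the exact ratios on the segment itself and on trees.
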